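\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\FDR}{\mathrm{FDR}}
\allowdisplaybreaks

\begin{document}

\title{A sharp FDR bound for the weighted FDR procedure, and a conservative improvement for discrete and heterogeneous null distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted false discovery rate (wFDR) procedure of Chen, Doerge and Sarkar groups discrete p-values, weights the groups adaptively, and is stated to have FDR at most its nominal level $\alpha$ under independence. We correct this theorem and then strengthen it. The stated bound fails for every $\alpha$ and every value of the tuning parameter $\lambda$. The FDR is at most $2\alpha$, and the factor $2$ is best possible. The failure comes from rejecting p-values above $\lambda$. We construct a non-randomized procedure that uses the individual null distributions both to estimate the true nulls and to set the rejection thresholds. Its FDR is at most $\alpha$ for every partition and every number of hypotheses, and it always rejects everything that the wFDR procedure capped at $\lambda$ rejects. The direct plug-in use of the same information can have FDR of order $\alpha\log(1/\alpha)$. Under a single-crossing condition, the new procedure asymptotically makes as many discoveries as this plug-in. In an example with discrete tests its power tends to one, while that of the wFDR procedure and of the oracle adaptive Benjamini--Hochberg procedure tends to zero.
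\end{abstract}

\section{Introduction}

When many exact tests are applied to count data, each p-value has its own discrete null distribution, which is known. A procedure that controls the false discovery rate (FDR) then has three ways to gain power over the BH procedure of \cite{BH}. It can estimate the number of true null hypotheses \citep{STS}, it can weight groups of hypotheses according to the data \citep{HZZ}, and it can set its thresholds by the actual null distributions in place of the uniform one \citep{Heyse,DDR}.

The weighted FDR (``wFDR'') procedure of \cite{CDS} takes the first two routes, with the weights of \cite{NS}. It uses the null distributions only to form the groups. The main result on it, Theorem 2 of \cite{CDS}, asserts that it is conservative, i.e., that its FDR is at most the nominal level $\alpha$, when the p-values are independent and the null ones are super-uniform, whatever the partition and the tuning parameter $\lambda$. We ask whether such a guarantee can be had while taking all three routes.

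\subsection{Main contributions}

We first determine what is true of the wFDR procedure itself (Theorem~\ref{thm:sharp}). Its FDR is at most $2\alpha$, and no smaller constant works. For every $\alpha$ and $\lambda$ there are two-group models in which its FDR exceeds $\alpha$. The null p-values in these models can be discrete or uniform, so they also contradict Theorem 2 of \cite{NS}.

Our main result (Theorem~\ref{thm:main}) concerns a new procedure, the discrete weighted FDR (``dwFDR'') procedure. It is conservative non-asymptotically for any known null distributions, any partition and any $\lambda$. It needs no randomization, no reduction of the level and no further tuning parameter. On every data set it rejects all that the wFDR procedure rejects when the latter is restricted to p-values at most $\lambda$. With one group and a suitable $\lambda$, it also rejects all that the adaptive step-up procedure of \cite{DDR} rejects.

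Simply inserting the null distributions into the wFDR procedure can inflate the FDR by an unbounded factor (Proposition~\ref{prop:plug}). We bound the number of discoveries that the dwFDR procedure gives up relative to this invalid plug-in (Theorem~\ref{thm:power}). We also give conditions under which the loss is asymptotically negligible and the FDR tends to $\alpha$ (Corollary~\ref{cor:asym}).

\subsection{Relation to existing FDR procedures}

The closest procedures with non-asymptotic guarantees under independence fall into three classes.

\begin{itemize}
\item Class I uses the null distributions in the thresholds. Heyse's procedure is not conservative in general; see \cite{DDR}, and \cite{BS} for the bound $1.93\alpha$. The adaptive procedures of \cite{DDR} are conservative. At rank $k$ they guard against the least favourable set of $m-k+1$ true nulls among the $m$ hypotheses, so they gain little from adaptation unless $k$ is large.

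\item Class II uses the null distributions to estimate the number of true nulls. \cite{MD} prove FDR control for such estimators, and \cite{IWR} improve the resulting procedures uniformly. The rejection step still treats the p-values as uniform, a limitation that \cite{MD} point out.

\item Class III learns weights from the data and caps the rejected p-values \citep{IH,ZZ}; see also \cite{STS} and \cite{LB} for capping. These methods use only super-uniformity. Their arguments readily show that capping makes the wFDR procedure conservative, and we claim no novelty for that fact.
\end{itemize}

\cite{CDH} proposed combining Heyse's procedure with an estimate of the proportion of true nulls. The lack of an FDR guarantee for such adaptive procedures is noted by \cite{MLJ} and \cite{BC}. The dwFDR procedure is a combination of this kind that has a guarantee and also allows data-adaptive group weights.

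Several of our tools are borrowed. Multiplying by $\one\{p_i>\lambda\}/(1-F_i(\lambda))$ and summing the largest null probabilities come from \cite{DDR}, who build on \cite{BR}. The way the level is shared among groups is that of \cite{NS}. Enlarging a valid rejection set repeatedly appears in \cite{FL} and \cite{NF}, and starting at an intermediate rank goes back to the step-up-down tests of \cite{TLD}. Our sequence of worst-case estimates resembles the sensitivity at distance $k$ of \cite{NRS}. The new step is to relax the estimate by one degree at each enlargement. This allows runs of the procedure on neighbouring data sets to be compared exactly.

\subsection{Organization of article}

Section~\ref{sec:proc} gives the bound for the wFDR procedure, the dwFDR procedure and the main theorem. Section~\ref{sec:power} studies power, and Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

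\section{A weighted FDR procedure that uses the null distributions}\label{sec:proc}

\subsection{Setting}

There are $m\ge2$ null hypotheses with p-values $\bp=(p_1,\dots,p_m)$, and $I_0$ indexes the true ones. We call $p_i$ a null p-value if $i\in I_0$ and an alternative p-value otherwise. A procedure that rejects the set $\cR$ has false discovery proportion (FDP) $|\cR\cap I_0|/\max(|\cR|,1)$, whose expectation is the FDR. Fix $\alpha,\lambda\in(0,1)$ and known cumulative distribution functions (CDFs) $F_1,\dots,F_m$ on $[0,1]$ with $F_i(\lambda)<1$. We assume:
\begin{itemize}
\item[(A)] For each $i\in I_0$, $p_i$ is independent of the vector $\bp_{-i}$ of the other p-values, and $\Pr(p_i\le t)\le F_i(t)$ for all $t$.
\end{itemize}
The $F_i$ are super-uniform if $F_i(t)\le t$ for all $i$ and $t$. For the Binomial test and Fisher's exact test, all statements are conditional on the marginal counts, which determine the $F_i$.

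Let $G_1,\dots,G_l$ be a fixed partition of $\{1,\dots,m\}$, which may depend on the $F_i$, and let $n_j=|G_j|$. Put
\[
A_j=\{i\in G_j:p_i>\lambda\},\qquad z_j=n_j-|A_j|,\qquad \bz=(z_1,\dots,z_l).
\]
The wFDR procedure applies the BH procedure to $w_jp_i$, $i\in G_j$, where
\begin{equation}\label{eq:share}
w_j=\frac{|A_j|+1}{m(1-\lambda)\beta_j},\qquad \beta_j=\beta_j(\bz)=\frac{z_j}{z_1+\dots+z_l+l-1},
\end{equation}
with $\beta_j=0$ and $w_j=\infty$ if $z_j=0$. We call $\beta_j$ the share of group $j$. The \emph{capped} wFDR procedure first replaces $w_jp_i$ by $\infty$ whenever $p_i>\lambda$. The two procedures agree whenever the wFDR procedure rejects no p-value above $\lambda$.

We also recall three procedures whose critical values $\tau_1\le\dots\le\tau_m$ are the largest support points that obey the following constraints. Heyse's step-up procedure requires $\sum_iF_i(\tau_k)\le\alpha k$. The adaptive step-up procedure (``aHSU'') of \cite{DDR} requires $\sum_iF_i(\tau_m)/(1-F_i(\tau_m))\le\alpha m$, and that the $m-k+1$ largest of the numbers $F_i(\tau_k)/(1-F_i(\tau_m))$ sum to at most $\alpha k$. Their adaptive step-down procedure (``aHSD'') requires that the $m-k+1$ largest of the numbers $F_i(\tau_k)/(1-F_i(\tau_k))$ sum to at most $\alpha k$.

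\subsection{The FDR of the wFDR procedure}

The proof in \cite{CDS} uses that the number of rejections is non-increasing in each p-value. However, moving a p-value above $\lambda$ raises the shares of all the \emph{other} groups, and this can increase the number of rejections.

\begin{theorem}\label{thm:sharp}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] Under (A) with super-uniform $F_i$, the wFDR procedure has $\FDR\le2\alpha$ for every partition and every $\lambda$.
\item[(ii)] For every integer $N\ge1$, the supremum of its FDR over $m$, $\lambda$ and two-group models with independent p-values and uniform null p-values is at least
\begin{equation}\label{eq:lower}
\frac{\alpha Ne^{-\alpha N}+1-e^{-\alpha N}}{N+2}.
\end{equation}
With $N=\lceil\alpha^{-1/2}\rceil$ this is $(2-O(\sqrt\alpha))\alpha$ as $\alpha\to0$, so the constant in (i) is best possible.
\item[(iii)] For every fixed $\lambda\in(0,1)$ there are $c>0$ and such models, with $m\to\infty$, in which $\FDR\ge\alpha+c/\sqrt m$.
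\end{enumerate}
Parts (ii) and (iii) also hold with finitely supported null distributions that satisfy $F_i(t)=t$ on their supports, are identical within each group, and differ between the groups.
\end{theorem}

For $\alpha=0.05$ and $N=7$, the bound \eqref{eq:lower} exceeds $0.06$. The models in (ii) have small $\lambda$. Part (iii) covers the usual choice $\lambda=0.5$, with a smaller excess. In view of Theorem~\ref{thm:sharp}, the benchmark to improve upon is the capped wFDR procedure.

\subsection{Rationale for the new procedure}

The wFDR procedure estimates the number of null p-values in $G_j$ that are at most $t$ by $(|A_j|+1)t/(1-\lambda)$. For discrete tests this can be far larger than the expected number $\sum_{i\in G_j\cap I_0}F_i(t)$. Put
\[
a_i(t)=\frac{F_i(t)}{1-F_i(\lambda)},\qquad 0\le t\le\lambda .
\]
A null p-value with CDF $F_i$ contributes exactly $F_i(t)$ on average to $\sum_{i\in A_j}a_i(t)$. This sum is therefore the natural estimate, once a term is added to play the role of the ``$+1$''.

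We embed it in a family. For a group with $z_j\ge1$ and for $d=1,\dots,m$, define
\begin{equation}\label{eq:V}
\hat V_{j,d}(t)=\max\Big\{\sum_{h\in B}a_h(t):\ B\subseteq G_j,\ |B|=|A_j|+1,\ |B\setminus A_j|\le d\Big\}.
\end{equation}
This is non-decreasing in $t$ and $d$. At one end, $\hat V_{j,1}(t)=\sum_{h\in A_j}a_h(t)+\max_{h\in G_j\setminus A_j}a_h(t)$ is the natural estimate. At the other end, $\hat V_{j,m}(t)$ is the sum of the $|A_j|+1$ largest $a_h(t)$ in the group, and it depends on $A_j$ only through its size. For real $k$, let
\[
\cS_d(k)=\bigcup_{j=1}^l\big\{i\in G_j\setminus A_j:\ \hat V_{j,d}(p_i)\le\alpha\beta_jk\big\}.
\]
These sets grow as $k$ increases or $d$ decreases.

The \emph{plug-in procedure} rejects $\cS_1(k)$ for the largest integer $k$ with $|\cS_1(k)|\ge k$. For uniform $F_i$ it is the capped wFDR procedure. For heterogeneous $F_i$ it is not conservative, even up to a constant factor.

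\begin{proposition}\label{prop:plug}
For all $\alpha,\lambda\in(0,1)$ and every integer $L\ge1$, there is a one-group model with independent discrete p-values and super-uniform $F_i$, satisfying (A), in which the plug-in procedure has $\FDR\ge\alpha e^{-\alpha L}\sum_{k=1}^Lk^{-1}$.
\end{proposition}

The bound exceeds $0.09$ for $\alpha=0.05$ and $L=7$. With $L=\lfloor1/(\alpha\log(1/\alpha))\rfloor$ it is $(1-o(1))\alpha\log(1/\alpha)$ as $\alpha\to0$. The cause is that the threshold depends on \emph{which} null p-value happens to be small. The estimate $\hat V_{j,m}$ has no such dependence but is less accurate. We pass from it to $\hat V_{j,1}$ gradually.

\subsection{The dwFDR procedure and its conservativeness}

The dwFDR procedure is as follows.
\begin{itemize}
\item \textbf{Starting}: let $k^*$ be the largest $k\in\{0,\dots,m\}$ with $|\cS_m(k)|\ge k$, and set $\cR_m=\cS_m(k^*)$.
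\item \textbf{Enlarging}: for $d=m-1,m-2,\dots,1$, set $\cR_d=\cS_d(|\cR_{d+1}|+1)$.
\item \textbf{Rejecting}: reject the hypotheses in $\cR_1$.
\end{itemize}
Maximality gives $|\cR_m|=k^*$, and induction gives $\cR_m\subseteq\cR_{m-1}\subseteq\dots\subseteq\cR_1$.

To evaluate \eqref{eq:V}, pool the $a_h(t)$, $h\in A_j$, with the $d$ largest remaining ones in $G_j$, and add the $|A_j|+1$ largest of the pool. This takes $O(n_j)$ operations. Each group is scanned in increasing order of its p-values, with at most one failed comparison per value of $d$. So the whole procedure takes $O(m^2)$ operations and evaluations of the $F_i$.

In place of \eqref{eq:share} we may use any non-negative functions $\beta_j$ of the counts such that
\begin{equation}\label{eq:budget}
\sum_{j:\,z_j<n_j}\beta_j(\bz+\be_j)\le1\quad\text{for every }\bz,
\end{equation}
where $\be_j$ is the $j$th unit vector. The shares \eqref{eq:share} qualify, since $\beta_j(\bz+\be_j)=(z_j+1)/\sum_g(z_g+1)$.

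\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Under (A), for any partition and any shares satisfying \eqref{eq:budget}, the dwFDR procedure has $\FDR\le\alpha$.
\item[(ii)] With super-uniform $F_i$ and the shares \eqref{eq:share}, it rejects every hypothesis that the capped wFDR procedure rejects. The two procedures coincide when all $F_i$ are uniform.
\item[(iii)] With $l=1$, $\beta_1=1$ and $\lambda$ equal to the critical value $\tau_m$ of aHSU, it rejects every hypothesis that aHSU rejects.
\end{enumerate}
\end{theorem}

Taking $F_i(t)=t$ in Theorem~\ref{thm:main} gives the corrected form of the guarantee in \cite{CDS}. Part (i) does not need super-uniformity, so it also covers mid p-values. Parts (ii) and (iii) hold for every data set.

Condition \eqref{eq:budget} holds whenever $\beta_j(\bz+\be_j)=\psi_j(z_j)/\sum_g\psi_g(z_g)$ for positive functions $\psi_j$. For instance, $\psi_j(z)=1+(z-\lambda n_j)_+$ shares the level essentially in proportion to the estimated numbers of false nulls, as the weights of \cite{HZZ} do.

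\section{Power of the dwFDR procedure}\label{sec:power}

In this section the $F_i$ are super-uniform and the shares are those in \eqref{eq:share}.

\subsection{Comparison with the plug-in procedure}

Let $N(k)=|\cS_1(k)|$, so that the plug-in procedure stops at the last $k$ with $N(k)\ge k$. Let
\[
\kappa=\max\Big\{1,\ \max_{j:\,z_j\ge1}\frac{\lambda}{(1-\lambda)\alpha\beta_j}\Big\}.
\]
The next result is deterministic. If $N$ stays above the diagonal, with a margin, from the starting point up to $K$, then the dwFDR procedure comes within a distance of $K$ that does not involve $m$.

\begin{theorem}\label{thm:power}
The plug-in procedure rejects every hypothesis in $\cR_1$. Conversely, let $\gamma\in(0,1)$, $K>0$ and $D=\lceil3\gamma^{-1}\log m\rceil$. If $k^*\ge8\kappa D/\gamma$ and
\begin{equation}\label{eq:margin}
N(k)\ge k+\gamma\min(k,K-k)\quad\text{for all real }k\in[k^*-2\kappa D,\,K],
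\end{equation}
then $|\cR_1|\ge|\cR_2|\ge K-1-\kappa/\gamma^2$.
\end{theorem}

Now let $m\to\infty$ with $\alpha$, $\lambda$ and $l$ fixed and with independent p-values. Suppose $\beta_j\to b_j>0$ in probability for each $j$, and define
\[
M_j(t)=\sum_{i\in G_j}\Pr(p_i>\lambda)a_i(t),\qquad
\Psi_m(x)=\frac1m\sum_{j=1}^l\sum_{i\in G_j}\Pr\big(p_i\le\lambda,\ M_j(p_i)\le\alpha b_jmx\big).
\]

\begin{corollary}\label{cor:asym}
Suppose $\Psi_m$ converges pointwise on $(0,\infty)$ to a continuous $\Psi$. Suppose there are $0<x_0<x^*$ such that $\Pr(k^*\ge x_0m)\to1$, $\Psi(x)>x$ on $[x_0,x^*)$, and $\Psi(x)<x$ for $x>x^*$.
\begin{enumerate}
\item[(i)] The dwFDR and plug-in procedures both make $x^*m+o_P(m)$ rejections, and their rejection sets differ by $o_P(m)$ hypotheses.
\item[(ii)] Suppose also that each null p-value has CDF exactly $F_i$, and that the expected number of alternative p-values above $\lambda$ is $o(m)$. If, for each $j$, the largest jump of $M_j$ is $o(m)$ and $\liminf M_j(\lambda)/m>\alpha b_jx^*$, then the FDR of the dwFDR procedure tends to $\alpha$.
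\end{enumerate}
\end{corollary}

In (ii) we have $M_j(t)=\sum_{i\in G_j\cap I_0}F_i(t)+o(m)$. The procedure then behaves as if it knew the expected number of false discoveries in each group at each threshold.

\subsection{Comparison with existing procedures}

The following example shows that the ratio of powers can be unbounded. It is meant to separate the procedures and is not a model for typical data.

Let $\alpha\le0.05$, $\lambda=1/2$ and $t_i=i/(2m)$. Under its null hypothesis, $p_i$ equals $t_i$ with probability $t_i$ and equals $1$ otherwise. Under the alternative, $p_i=t_i$. Each null hypothesis is true with probability $3\alpha$, and everything is independent across $i$. Power is the expected proportion of false null hypotheses that are rejected.

\begin{proposition}\label{prop:example}
In this model, as $m\to\infty$:
\begin{enumerate}
\item[(i)] The power of the dwFDR procedure with one group tends to $1$.
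\item[(ii)] The power of the wFDR procedure, capped or not, tends to $0$ for any sequence of non-random partitions with a bounded number of groups.
\item[(iii)] With probability tending to one, the BH procedure at level $\alpha m/\hat m_0$ rejects nothing for any $\hat m_0\ge0.9|I_0|$.
\item[(iv)] Heyse's procedure, aHSU and aHSD have power at most $4\alpha/(1-3\alpha)+o(1)$.
\end{enumerate}
\end{proposition}

Part (iii) covers the oracle choice $\hat m_0=|I_0|$. By the law of large numbers it also covers Storey's estimator, its discrete rescaling by \cite{MD}, and their leave-one-out versions in \cite{IWR}.

\section{Discussion}\label{sec:disc}

Discrete null distributions, an estimate of the true nulls and data-adaptive group weights can be used together with FDR at most $\alpha$, and with no loss on any data set relative to the capped wFDR procedure.

The results have limits. The dwFDR procedure never rejects a p-value above $\lambda$. We do not claim that it contains the rejections of BH, of aHSD or of the Class II procedures on every data set. It enlarges its starting set from below, so it can stop well short of the plug-in procedure if that set is very small or if $N$ crosses the diagonal several times. Our power comparisons are analytic, and we report no simulations. Finally, the exact worst-case FDR of the uncapped wFDR procedure at a fixed $\lambda$ remains open. Theorem~\ref{thm:sharp} places it in $(\alpha,2\alpha]$.

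\begin{thebibliography}{99}
\bibitem[Barber and Samworth(2025)]{BS} Barber, R.~F. and Samworth, R.~J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.
\bibitem[Benjamini and Hochberg(1995)]{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300.
\bibitem[Biswas and Chattopadhyay(2020)]{BC} Biswas, A. and Chattopadhyay, G. (2020). Modified estimator for the proportion of true null hypotheses under discrete setup with proven FDR control by the adaptive Benjamini--Hochberg procedure. arXiv:2009.03803.
\bibitem[Blanchard and Roquain(2009)]{BR} Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. \emph{J. Mach. Learn. Res.}, 10:2837--2871.
\bibitem[Chen et~al.(2018)]{CDH} Chen, X., Doerge, R.~W. and Heyse, J.~F. (2018). Multiple testing with discrete data: proportion of true null hypotheses and two adaptive FDR procedures. \emph{Biom. J.}, 60:761--779.
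\bibitem[Chen et~al.(2015)]{CDS} Chen, X., Doerge, R.~W. and Sarkar, S.~K. (2015). A weighted FDR procedure under discrete and heterogeneous null distributions. arXiv:1502.00973 (revised version).
\bibitem[D\"ohler et~al.(2018)]{DDR} D\"ohler, S., Durand, G. and Roquain, E. (2018). New FDR bounds for discrete and heterogeneous tests. \emph{Electron. J. Stat.}, 12:1867--1900. See also arXiv:1706.08250, where aHSU and aHSD are called A-DBH-SU and A-DBH-SD.
\bibitem[Fithian and Lei(2022)]{FL} Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.}, 50:3091--3118.
\bibitem[Heyse(2011)]{Heyse} Heyse, J.~F. (2011). A false discovery rate procedure for categorical data. In \emph{Recent Advances in Biostatistics}, 43--58. World Scientific.
\bibitem[Hu et~al.(2010)]{HZZ} Hu, J.~X., Zhao, H. and Zhou, H.~H. (2010). False discovery rate control with groups. \emph{J. Amer. Statist. Assoc.}, 105:1215--1227.
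\bibitem[Ignatiadis and Huber(2021)]{IH} Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B}, 83:720--751.
\bibitem[Ignatiadis et~al.(2026)]{IWR} Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.
\bibitem[Li and Barber(2019)]{LB} Li, A. and Barber, R.~F. (2019). Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. \emph{J. R. Stat. Soc. B}, 81:45--74.
\bibitem[MacDonald et~al.(2017)]{MLJ} MacDonald, P., Liang, K. and Janssen, A. (2017). Dynamic adaptive procedures that control the false discovery rate. arXiv:1712.02043.
\bibitem[Massart(1990)]{Massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283.
\bibitem[Meah and D\"ohler(2026)]{MD} Meah, I. and D\"ohler, S. (2026). Improved null proportion estimators for multiple discrete tests with plug-in FDR control. arXiv:2307.13557.
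\bibitem[Nandi and Sarkar(2018)]{NS} Nandi, S. and Sarkar, S.~K. (2018). Adapting BH to one- and two-way classified structures of hypotheses. arXiv:1812.06551.
\bibitem[Nguyen and Fithian(2025)]{NF} Nguyen, D.~T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.
\bibitem[Nissim et~al.(2007)]{NRS} Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. In \emph{Proc. 39th ACM STOC}, 75--84.
\bibitem[Storey et~al.(2004)]{STS} Storey, J.~D., Taylor, J.~E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B}, 66:187--205.
\bibitem[Tamhane et~al.(1998)]{TLD} Tamhane, A.~C., Liu, W. and Dunnett, C.~W. (1998). A generalized step-up-down multiple test procedure. \emph{Canad. J. Statist.}, 26:353--363.
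\bibitem[Zhao and Zhou(2024)]{ZZ} Zhao, H. and Zhou, H. (2024). $\tau$-censored weighted Benjamini--Hochberg procedures under independence. \emph{Biometrika}, 111:479--496.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:sharp}}

In all proofs, $\bx^{i\to u}$ is the vector $\bx$ with its $i$th entry replaced by $u$. Define the slopes
\[
c_j=\frac{\alpha}{mw_j}=\frac{\alpha(1-\lambda)\beta_j}{|A_j|+1}\le1 .
\]
The wFDR procedure rejects $i\in G_j$ when $p_i\le c_jR$, where its number of rejections $R$ is the largest $k$ with $\sum_j|\{i\in G_j:p_i\le c_jk\}|\ge k$. We use a standard property of step-up procedures with fixed slopes. If $r$ is the number of rejections after $p_i$ is replaced by $0$, then $i\in G_j$ is rejected if and only if $p_i\le c_jr$, and in that case $R=r$. The contribution of $i\in I_0$ to the FDR is $\E[\one\{i\text{ is rejected}\}/\max(R,1)]$.

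\subsection{Part (i)}

For $i\in G_j\cap I_0$, let $q_i$ and $q_i'$ be the values of $c_j$ at $\bp^{i\to0}$ and $\bp^{i\to1}$. Let $r_i$ and $r_i'$ be the numbers of rejections made on $\bp^{i\to0}$ with all slopes computed at $\bp^{i\to0}$ and at $\bp^{i\to1}$, respectively. These four quantities are functions of $\bp_{-i}$. The slopes depend on $p_i$ only through $\one\{p_i\le\lambda\}$, so
\begin{equation}\label{eq:two}
\frac{\one\{i\text{ is rejected}\}}{\max(R,1)}=\frac{\one\{p_i\le\min(\lambda,q_ir_i)\}}{r_i}+\frac{\one\{\lambda<p_i\le q_i'r_i'\}}{r_i'} .
\end{equation}
Since $\beta_j(\bz)\le\beta_j(\bz+\be_j)$, we have $q_i'\le q_i$. By (A), $i$ therefore contributes at most $2\E q_i$. On $\{p_i>\lambda\}$ we have $q_i=\alpha(1-\lambda)\beta_j(\bz+\be_j)/|A_j|$. Hence
\begin{equation}\label{eq:q}
\sum_{i\in I_0}\E q_i\le\sum_{i\in I_0}\frac{\E[q_i\one\{p_i>\lambda\}]}{1-\lambda}
=\alpha\,\E\sum_{j:\,A_j\ne\emptyset}\frac{|A_j\cap I_0|}{|A_j|}\beta_j(\bz+\be_j)\le\alpha,
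\end{equation}
which proves (i). If the null p-values are uniform and no alternative p-value exceeds $\lambda$, then the first inequality is an equality and $A_j\subseteq I_0$. In that case
\begin{equation}\label{eq:qlow}
\sum_{i\in I_0}\E q_i\ge\alpha-\alpha\sum_j\Pr(A_j=\emptyset).
\end{equation}

\subsection{Part (ii)}

For large $n$, define $\lambda$ by $\lambda/(1-\lambda)=\alpha N/(n+1)$, and put
\[
m=\Big\lceil\frac{N+2}{\lambda}\Big\rceil,\qquad M=m-n-N-1,\qquad \theta=\frac{\alpha(1-\lambda)m}{(M+1)(N+2)} .
\]
As $n\to\infty$, we have $n\lambda\to\alpha N$, $n/m\to\alpha N/(N+2)$ and $\theta\to\alpha/(N+2-\alpha N)$. So $M>0$ and $\lambda<\theta<1$ for large $n$.

Group 1 has $n$ uniform null p-values and $N$ alternative p-values equal to $\epsilon$. Group 2 has one alternative p-value equal to $\epsilon$ and $M$ equal to $\theta$. Here $\epsilon>0$ is smaller than $\lambda$ and than every possible slope. If $Z$ null p-values are at most $\lambda$, then
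\[
c_1=\frac{\alpha(1-\lambda)(N+Z)}{(n-Z+1)(N+Z+2)}\ge\frac{\lambda}{N+2},\qquad c_2m=\theta\,\frac{N+2}{N+Z+2}.
\]
If $Z=0$, then $c_1m\ge1$ and $c_2m=\theta$. Everything is rejected, and the FDP is $n/m$. If $Z\ge1$, then $c_2m<\theta$, so exactly $N+1$ alternative p-values are rejected. At least one null p-value is also rejected, because $c_1(N+2)\ge\lambda$. Thus
\[
\FDR\ge(1-\lambda)^n\frac nm+\frac{1-(1-\lambda)^n}{N+2},
\]
and the right side tends to \eqref{eq:lower}.

\subsection{Part (iii)}

\textbf{Step 1: the model.} For an integer $\nu$, put
\[
\rho=\lambda\nu,\quad s=(1-\alpha)\rho,\quad b_1=\frac1{\alpha\rho},\quad b_2=1-b_1,\quad s_1=b_1(s+\lambda+\rho)-\lambda,\quad\theta=\alpha b_2\lambda .
\]
The number $s_1=(2-\alpha+\lambda/\rho)/\alpha-\lambda$ is positive and bounded in $\nu$. Fix $\nu$ so large that $b_1<1$ and $s_1<\lambda s$. Then $0<\theta<\lambda$.

Groups 1 and 2 contain $n$ and $\nu n$ independent uniform null p-values. There are $S=\lfloor sn\rfloor$ alternative p-values, of which $S_1=\lfloor s_1n+\mu\sqrt n\rfloor$ are in group 1. All of them equal $\theta_n=\theta+\eta/\sqrt n$. The constants $\mu$ and $\eta$ are chosen in Step 5, and $n\to\infty$.

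Let $V_j(t)$ count the null p-values in group $j$ that are at most $t$, for $t\ge0$, and let $Z_j=V_j(\lambda)$. Then
\[
c_1=\frac{\alpha(1-\lambda)(S_1+Z_1)}{(n-Z_1+1)(S+Z_1+Z_2+1)},\qquad
c_2=\frac{\alpha(1-\lambda)(S-S_1+Z_2)}{(\nu n-Z_2+1)(S+Z_1+Z_2+1)} .
\]
Define
\[
K=\max\{k:S+V_1(c_1k)+V_2(c_2k)\ge k\},\qquad K'=\max\{k:S+n+V_2(c_2k)\ge k\}.
\]
Equality holds in the defining inequalities at $K$ and $K'$. Also $R\le K\le K'$, and $K=K'$ if $c_1K'\ge1$. Let $H=\{c_2K\ge\theta_n\}$ and $H'=\{c_2K'\ge\theta_n\}$.

\textbf{Step 2: localization.} Let $D_n=n^{-1/2}+n^{-1}\max_j\sup_t|V_j(t)-\E V_j(t)|$. The empirical CDF of $n$ independent uniform variables deviates from the identity by more than $x$ with probability at most $2e^{-2nx^2}$ \citep{Massart}. So $n\E D_n^2$ is bounded, and $\Pr(D_n>\epsilon)$ is exponentially small in $n$ for each fixed $\epsilon>0$. In this step we assume $D_n\le2\epsilon$, with $\epsilon$ small and $n$ large.

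We have $nc_1=1/\rho+O(D_n)$ and $\nu nc_2=\alpha b_2+O(D_n)$. After division by $n$, the left sides in the definitions of $K$ and $K'$ are within $O(D_n)$ of
\[
s+\min(x/\rho,1)+\min(\alpha b_2x,\nu)\quad\text{and}\quad s+1+\min(\alpha b_2x,\nu),\qquad x=k/n,
\]
uniformly in $k\le m$. Both functions are $\alpha$-Lipschitz and have the fixed point $\rho$. Hence $K/n$ and $K'/n$ are $\rho+O(D_n)$, and
\begin{equation}\label{eq:loc}
c_1K=1+O(D_n)>\lambda,\qquad c_2K=\theta+O(D_n)<\lambda .
\end{equation}
On $H$, every alternative p-value meets its threshold at $k=K$, so $R=K$. On $H^c$, no alternative p-value in group 2 is rejected, so $R\le s_1n+\alpha R+O(nD_n)$. Therefore
\begin{equation}\label{eq:low}
c_1R\le s_1/s+O(D_n)<\lambda\quad\text{on }H^c .
\end{equation}

\textbf{Step 3: the excess FDR.} Write $\approx$ for equality up to an exponentially small error. Replacing one null p-value by $0$ changes $D_n$ by at most $1/n$. So on $\{D_n\le\epsilon\}$, Step 2 applies to $\bp$ and to every $\bp^{i\to0}$ with $i\in I_0$.

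For a null $i$ in group 2, \eqref{eq:loc} gives $q_ir_i<\lambda$ on this event. By \eqref{eq:two}, $i$ contributes at least $\E[\min(\lambda,q_ir_i)/r_i]\approx\E q_i$.

For a null $i$ in group 1, let $H_i$ be the event $H$ evaluated at $\bp^{i\to0}$. Suppose $p_i\le\lambda$ and $D_n\le\epsilon$. Replacing $p_i$ by $0$ does not change the slopes, and it does not change $K$ because $c_1K>\lambda$. So $\one_H=\one_{H_i}$. By \eqref{eq:two} and \eqref{eq:low}, the contribution of $i$ on $H^c$ is at least
\[
\E\frac{\one\{p_i\le\min(\lambda,q_ir_i)\}\one_{H^c}}{r_i}\approx\E q_i-\E[q_i\one_{H_i}]\approx\E q_i-\frac{\E[c_1\one_H\one\{p_i\le\lambda\}]}{\lambda}.
\]
On $H\cap\{D_n\le\epsilon\}$, the nulls of group 1 add $V_1(c_1K)/K$ to the FDP. Summing and using \eqref{eq:qlow}, we get
\begin{equation}\label{eq:excess}
\FDR\ge\alpha+\E[\Delta_n\one_H]-o(n^{-1/2}),\qquad \Delta_n=\frac{V_1(c_1K)}{K}-\frac{c_1Z_1}{\lambda}.
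\end{equation}

\textbf{Step 4: the Gaussian limit.} Put
\[
X_n=\sqrt n\Big(1-\frac{Z_1}{n\lambda}\Big),\qquad U_n=\sqrt n\,(c_1K'-1),\qquad W_n=\sqrt n\,(c_2K'-\theta).
\]
The uniform empirical process is asymptotically equicontinuous and vanishes at $1$. So at $t=c_1K=1+O_P(n^{-1/2})$ we have $V_1(t)/n=\min(t,1)+o_P(n^{-1/2})$. Since $\Delta_n=nc_1\{V_1(t)/(nt)-Z_1/(n\lambda)\}$,
\[
\rho\sqrt n\,\Delta_n=X_n-\sqrt n\,(t-1)_++o_P(1)\ge X_n-(U_n)_++o_P(1).
\]
All terms here are $O(\sqrt nD_n)$ on $\{D_n\le\epsilon\}$ and polynomially bounded elsewhere, so they are bounded in $L^2$. Since $H'\cap\{U_n>0\}\subseteq H\subseteq H'$, it follows that
\begin{equation}\label{eq:prelimit}
\rho\sqrt n\,\E[\Delta_n\one_H]\ge\E\big[\{(X_n)_+\one\{U_n>0\}-(X_n)_--(U_n)_+\}\one_{H'}\big]-o(1).
\end{equation}

Equicontinuity at $\theta$ and the equation $K'=S+n+V_2(c_2K')$ give
\[
\frac{K'}n=\frac{s+1+\{V_2(\theta)/n-\nu\theta\}}{1-\nu nc_2}+o_P(n^{-1/2}).
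\]
Up to $o_P(n^{-1/2})$, both $c_1K'$ and $c_2K'$ are thus smooth functions of $(Z_1,Z_2,V_2(\theta),S_1)/n$. By the delta method, $(X_n,U_n,W_n)$ converges in distribution to $(X,U+a\mu,W+a'\mu)$. Here $(X,U,W)$ is centered Gaussian, and neither its law nor the constants $a,a'$ depend on $\mu$ or $\eta$.

We need two signs. The constant $a$ is the derivative in $s_1$ of $\alpha b(s+1)/(1-\alpha+\alpha b)$, where $b=(s_1+\lambda)/(s+\lambda+\rho)$. So $a>0$. Next, the expression for $c_2K'$ depends on $Z_1$ only through $c_2$. It has a positive derivative in $c_2$, and $c_2$ has a negative derivative in $Z_1$. Since $Z_1$ is independent of group 2, $\operatorname{Cov}(X,W)>0$.

\textbf{Step 5: choice of constants.} Write $X=gW+X^\circ$ and $U=g'W+U^\circ$, where $g>0$ and $(X^\circ,U^\circ)$ is centered Gaussian and independent of $W$. For $\xi>0$, choose $\mu=(1-g'\xi)/a$ and $\eta=\xi+a'\mu$. Then $H'=\{W_n-a'\mu\ge\xi\}$, and the limit of $U_n$ is $\tilde U=1+g'(W-\xi)+U^\circ$. We have $\Pr(W=\xi)=0$, and $u\mapsto\one\{u>0\}$ is lower semicontinuous. With uniform integrability, the lower limit of the right side of \eqref{eq:prelimit} is therefore at least
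\[
\Pr(W\ge\xi)\,\E\big[X_+\one\{\tilde U>0\}-X_--\tilde U_+\ \big|\ W\ge\xi\big].
\]
As $\xi\to\infty$, $\E[W-\xi\mid W\ge\xi]\to0$. Conditionally on $W\ge\xi$, the probability of $\tilde U>0$ is thus at least $1/2-o(1)$, and $\tilde U_+$ has bounded mean. Moreover $X_+\ge g\xi-|X^\circ|$ and $X_-\le|X^\circ|$. The conditional expectation is hence at least $g\xi(1/2-o(1))-O(1)$, which is positive for large $\xi$. Fix such a $\xi$. As $m\ge n$, \eqref{eq:excess} proves (iii).

\subsection{Discrete null distributions}

In either model, let $\Gamma$ consist of $\lambda$, $1$ and all numbers $c_jk\in(0,1]$, over all $j$, all $k\le m$ and all count vectors $\bz$. This set is finite. Round each p-value of group 1 up to the nearest point of $\Gamma$. Do the same in group 2 with one extra point of $(0,1)$ added to $\Gamma$. No comparison made by the procedure changes, so the FDR is unchanged. The rounded null p-values have the stated properties. \qed

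\section{Proof of Proposition~\ref{prop:plug}}

As in the lower bounds of \cite{BS}, we use null p-values with different supports. Choose integers $N_1>\dots>N_L$, and put $o_k=\alpha/N_k$ and $t_k=o_k/(1+o_k)$. Take $N_L$ so large that $t_L\le\lambda$. The tests in class $k$ have the null distribution with mass $t_k$ at $t_k$ and the rest at $1$, so that $a_i(t)=o_k\one\{t\ge t_k\}$. Class $k$ has $N_k$ true nulls and, if $k\ge2$, one alternative p-value equal to $t_k$.

Let $E_k$ be the event that exactly one null p-value is below $1$ and that it lies in class $k$. Then
\[
\Pr(E_k)=N_ko_k\prod_{h=1}^L(1+o_h)^{-N_h}\ge\alpha e^{-\alpha L}.
\]
On $E_k$, exactly $L$ p-values are at most $\lambda$. For $k\le h\le L$, the $h$th smallest is $t_h$, and $\hat V_{1,1}(t_h)=\alpha h-o_k+o_h$. This equals $\alpha h$ for $h=k$ and exceeds $\alpha h$ for $h>k$. So there are exactly $k$ rejections, one of which is false. Summing $\Pr(E_k)/k$ over these disjoint events completes the proof. \qed

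\section{Proof of Theorem~\ref{thm:main}}

We show the dependence on the vector of p-values by writing $A_j(\bx)$, $\cS_d(k;\bx)$, $\cR_d(\bx)$ and so on. Steps 1 to 3 are deterministic.

\textbf{Step 1: two neighbouring runs.} Fix $\by\in[0,1]^m$, a group $j$, indices $i,i'\in A_j(\by)$ that may be equal, and $u\le u'\le\lambda$. Put $\bx=\by^{i\to u}$ and $\bx'=\by^{i'\to u'}$. Let $\sigma$ be the permutation that exchanges $i$ and $i'$. We claim that
\begin{equation}\label{eq:interlace}
\sigma\cR_{d+1}(\bx')\subseteq\cR_d(\bx),\qquad 1\le d\le m-1 .
\end{equation}

Both vectors have the counts $\bz(\by)+\be_j$. So they have the same shares, and the same functions $\hat V_{g,m}$ in every group $g$. The sets $A_g(\bx)$ and $A_g(\bx')$ differ by at most one exchange, so $|B\setminus A_g(\bx')|\le|B\setminus A_g(\bx)|+1$ for every $B$. Hence $\hat V_{g,d}(t;\bx)\le\hat V_{g,d+1}(t;\bx')$. Moreover, $\sigma$ preserves groups, and $x_{\sigma(h)}\le x_h'$ whenever $x_h'\le\lambda$. It follows that, for all $k$ and all $d<m$,
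\begin{equation}\label{eq:incl}
\sigma\cS_m(k;\bx')\subseteq\cS_m(k;\bx),\qquad \sigma\cS_{d+1}(k;\bx')\subseteq\cS_d(k;\bx).
\end{equation}

The first inclusion gives $k^*(\bx')\le k^*(\bx)$, and then $\sigma\cR_m(\bx')\subseteq\cR_m(\bx)\subseteq\cR_{m-1}(\bx)$. This is \eqref{eq:interlace} for $d=m-1$. If \eqref{eq:interlace} holds for some $d\ge2$, the second inclusion in \eqref{eq:incl} gives
\[
\sigma\cR_d(\bx')=\sigma\cS_d\big(|\cR_{d+1}(\bx')|+1;\bx'\big)\subseteq\cS_{d-1}\big(|\cR_d(\bx)|+1;\bx\big)=\cR_{d-1}(\bx).
\]
The claim follows by downward induction.

\textbf{Step 2: the threshold of one run and the size of the other.} Suppose in addition that $i\in\cR_1(\bx)$ and $i'\in\cR_1(\bx')$. With $\beta=\beta_j(\bz(\by)+\be_j)$, we claim that
\begin{equation}\label{eq:cross}
\sum_{h\in A_j(\by)}a_h(u')\le\alpha\beta\,|\cR_1(\bx)| .
\end{equation}
The set $B=A_j(\by)=A_j(\bx')\cup\{i'\}$ is allowed in \eqref{eq:V} at $\bx'$ for every $d$. So the left side of \eqref{eq:cross} is at most $\hat V_{j,d}(u';\bx')$ for every $d$. Take the largest $d$ with $i'\in\cR_d(\bx')$.

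If $d=m$, then $\hat V_{j,m}(u';\bx')\le\alpha\beta|\cR_m(\bx')|\le\alpha\beta|\cR_1(\bx)|$ by \eqref{eq:interlace}.

If $d<m$, then $\hat V_{j,d}(u';\bx')\le\alpha\beta(|\cR_{d+1}(\bx')|+1)$. By \eqref{eq:interlace}, $\cR_1(\bx)$ contains $\sigma\cR_{d+1}(\bx')$. It also contains $i=\sigma(i')$, which is outside that set by the choice of $d$. So $|\cR_1(\bx)|\ge|\cR_{d+1}(\bx')|+1$, and \eqref{eq:cross} follows.

\textbf{Step 3: a bound for each group.} For $i\in I_0$, let $P_i$ be the law of $p_i$, and define
\[
\varphi_i(\by)=\int_{[0,\lambda]}\frac{\one\{i\in\cR_1(\by^{i\to u})\}}{\max(|\cR_1(\by^{i\to u})|,1)}\,P_i(du).
\]
This does not depend on $y_i$. We claim that, for every $\by$ and every $j$ with $A_j(\by)\ne\emptyset$,
\begin{equation}\label{eq:group}
\sum_{i\in A_j(\by)\cap I_0}\frac{\varphi_i(\by)}{1-F_i(\lambda)}\le\alpha\beta,\qquad\beta=\beta_j(\bz(\by)+\be_j).
\end{equation}
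Let $Q$ be the set of pairs $(i,u)$ with $i\in A_j(\by)$, $u\le\lambda$ and $i\in\cR_1(\by^{i\to u})$. If $Q$ is empty, the left side of \eqref{eq:group} is zero. Otherwise, let $T$ be the set of second coordinates of the pairs in $Q$. Let $r\ge1$ be the minimum of $|\cR_1(\by^{i\to u})|$ over $Q$, attained at $(i_0,u_0)$.

Apply \eqref{eq:cross} with $(i,u)=(i_0,u_0)$. It gives $\sum_{h\in A_j(\by)}a_h(u')\le\alpha\beta r$ for every $u'\in T$ with $u'\ge u_0$, including $u_0$ itself. By monotonicity the same holds for every $u'\in T$.

For $i\in A_j(\by)\cap I_0$, the integrand in $\varphi_i(\by)$ is at most $1/r$ and vanishes outside the interval $\bigcup_{u\in T}[0,u]$. By (A), $\varphi_i(\by)\le\sup_{u\in T}F_i(u)/r$. The left side of \eqref{eq:group} is thus at most
\[
\frac1r\sum_{h\in A_j(\by)}\sup_{u\in T}a_h(u)=\frac1r\sup_{u\in T}\sum_{h\in A_j(\by)}a_h(u)\le\alpha\beta .
\]
The equality holds because all the $a_h$ are non-decreasing.

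\textbf{Step 4: conservativeness.} No p-value above $\lambda$ is rejected. So by the independence in (A), $\FDR=\sum_{i\in I_0}\E\varphi_i(\bp)$. For $i\in I_0$, $\varphi_i(\bp)$ is independent of $p_i$, and $\Pr(p_i>\lambda)\ge1-F_i(\lambda)$. Therefore
\[
\FDR\le\E\sum_{i\in I_0}\frac{\one\{p_i>\lambda\}\varphi_i(\bp)}{1-F_i(\lambda)}\le\alpha\,\E\sum_{j:\,A_j\ne\emptyset}\beta_j(\bz+\be_j)\le\alpha,
\]
by \eqref{eq:group} at $\by=\bp$ and by \eqref{eq:budget}. This proves (i).

\textbf{Step 5: the inclusions.} Any set $\cR$ with $\cR\subseteq\cS_m(|\cR|)$ has $|\cR|\le k^*$, and so lies in $\cR_m\subseteq\cR_1$.

For (ii), super-uniformity gives $\hat V_{j,m}(t)\le(|A_j|+1)t/(1-\lambda)=m\beta_jw_jt$. So $\cS_m(k)$ contains every $i\in G_j$ with $p_i\le\lambda$ and $w_jp_i\le\alpha k/m$. The rejection set of the capped wFDR procedure therefore has the property above. If all $F_i$ are uniform, then $\hat V_{j,d}(t)=m\beta_jw_jt$ for every $d$, and $\cR_m$ is that rejection set. Since $|\cS_m(k^*+1)|\le k^*$, no enlargement occurs.

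For (iii), suppose aHSU makes $k\ge1$ rejections. The rejected p-values are at most $\tau_k\le\lambda$, so $|A_1|+1\le m-k+1$. The constraint on $\tau_k$ gives $\hat V_{1,m}(\tau_k)\le\alpha k$. So the rejection set lies in $\cS_m(k)$. \qed

\section{Proofs for Section~\ref{sec:power}}

\subsection{Proof of Theorem~\ref{thm:power}}

Write $k_d=|\cR_d|$. Take $i\in\cR_1$ and the largest $d$ with $i\in\cR_d$. If $d=m$, then $i\in\cS_m(k_m)$. If $d<m$, then $k_{d+1}+1\le k_d$, so $i\in\cS_d(k_d)$. In both cases $i\in\cS_1(k_1)$. Thus $\cR_1\subseteq\cS_1(|\cR_1|)$, which gives the first claim.

For the second claim we may assume $K>k^*$. Then \eqref{eq:margin} gives $K\le N(K)\le m$. Also $m\ge k^*\ge8D$. Each $a_h(t)$ is at most $\lambda/(1-\lambda)$, so $\hat V_{j,d}\le\hat V_{j,1}+d\lambda/(1-\lambda)$ and $\cS_d(k)\supseteq\cS_1(k-\kappa d)$. Hence, for $1\le d\le2D$,
\[
k_d\ge N(x_d),\qquad\text{where }x_d=k_{d+1}-\kappa d\ge k^*-2\kappa D .
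\]
The numbers $x_d$ increase as $d$ decreases. If $x_d\le K/2$, then \eqref{eq:margin} and $k_{d+1}\ge8\kappa D/\gamma$ give
\[
k_d\ge(1+\gamma)k_{d+1}-4\kappa D\ge(1+\gamma/2)k_{d+1}.
\]
Since $\log(1+\gamma/2)\ge0.4\gamma$, we have $(1+\gamma/2)^D>m$. So $x_d\le K/2$ cannot hold for all of $d=2D,\dots,D+1$, and therefore $x_d>K/2$ for all $d\le D$.

For such $d$, \eqref{eq:margin} and the monotonicity of $N$ give $k_d\ge K-(1-\gamma)(K-x_d)_+$. With $\delta_d=(K-k_d)_+$, this yields $\delta_d\le(1-\gamma)(\delta_{d+1}+\kappa d)$. Iterating,
\[
\delta_2\le(1-\gamma)^{D-1}m+\kappa\sum_{d\ge1}d(1-\gamma)^{d-1}\le1+\kappa/\gamma^2 .
\]
This is the second claim. \qed

\subsection{Proof of Corollary~\ref{cor:asym}}

Up to a bounded term, $\hat V_{j,1}(t)$ equals $\sum_{i\in G_j}\one\{p_i>\lambda\}a_i(t)$. This is a sum of independent, uniformly bounded, non-decreasing functions, with mean $M_j(t)$. Apply Chebyshev's inequality to its values and left limits at the boundedly many points where $M_j/m$ first reaches a multiple of $\epsilon$, and at $\lambda$. Monotonicity then gives $\sup_{t\le\lambda}|\hat V_{j,1}(t)-M_j(t)|=o_P(m)$.

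For fixed $x>\epsilon>0$, it follows that $N(mx)/m$ lies between $\Psi_m(x-\epsilon)-o_P(1)$ and $\Psi_m(x+\epsilon)+o_P(1)$. So $N(mx)/m\to\Psi(x)$ in probability. The convergence is uniform on compact subsets of $(0,\infty)$, because $N$ is monotone and $\Psi$ is continuous.

Fix a small $\epsilon>0$. Since $\Psi(x)<x$ for $x\ge x^*+\epsilon$, the plug-in procedure makes at most $(x^*+\epsilon)m$ rejections with probability tending to one. By continuity, $\Psi(x)\ge x+2\gamma$ on $[x_0-\epsilon,x^*-\epsilon]$ for some $\gamma\in(0,1)$. Also $\kappa=O_P(1)$ and $D=O(\log m)$. So the hypotheses of Theorem~\ref{thm:power} hold for $K=(x^*-\epsilon)m$ with probability tending to one. This proves (i), and shows that $|\cR_2|/m\to x^*$ in probability.

Now $\cR_1=\cS_1(|\cR_2|+1)$. With probability tending to one, the rejection region of group $j$ thus lies between the two non-random intervals $\{t\le\lambda:M_j(t)\le\alpha b_jm(x^*\mp\epsilon)\}$. Under the assumptions of (ii), $M_j(t)=\sum_{i\in G_j\cap I_0}F_i(t)+o(m)$ uniformly in $t\le\lambda$. For small $\epsilon$, the conditions on the jumps and on $M_j(\lambda)$ show that these intervals contain $\alpha b_jm(x^*\mp\epsilon)+o_P(m)$ null p-values of group $j$. Since $\sum_jz_j\ge k^*\to\infty$ in probability, \eqref{eq:share} gives $\sum_jb_j=1$. So the FDP tends to $\alpha$ in probability, and (ii) follows by bounded convergence. \qed

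\subsection{Proof of Proposition~\ref{prop:example}}

(i) We have $\sum_{t_i\le t}t_i=mt^2+O(1)$ for $t\le1/2$. Hence $M_1(t)=3\alpha mt^2+O(1)$, and
\[
\Psi(x)=2(1-3\alpha)t+3\alpha t^2,\qquad t=\min\{\sqrt{x/3},\,1/2\}.
\]
For $0<x\le3/4$ we have $\Psi(x)\ge1.7\sqrt{x/3}>x$. For $x\ge3/4$, $\Psi(x)$ is the constant $x^*=1-9\alpha/4$, which exceeds $0.88$.

Next, $\hat V_{1,m}(\alpha/2)\le\alpha^2m/2+O(1)$, while at least $0.85\alpha m-o_P(m)$ p-values are at most $\alpha/2$. So $\Pr(k^*\ge0.6\alpha m)\to1$. Corollary~\ref{cor:asym}(i) uses only the independence and the marginal laws of the p-values, so it applies and gives $x^*m+o_P(m)$ rejections. The number of p-values that are at most $1/2$ is also $x^*m+o_P(m)$, and they include all the alternative ones. The power therefore tends to $1$.

(ii) For any $k\le m$, at most $0.8k$ p-values are at most $0.4k/m$. Each p-value exceeds $\lambda$ with probability at least $1.5\alpha$. So with probability tending to one, $\sum_jz_j\ge0.88m$, and $|A_j|\ge1.45\alpha n_j$ in every group with $n_j\ge\sqrt m$. These groups have slopes $c_j\le0.5/(1.45\cdot0.88\,m)<0.4/m$. The number $R$ of rejections then satisfies $R\le0.8R+l\sqrt m$, so $R=o_P(m)$.

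(iii) With probability tending to one, $\alpha/(0.9|I_0|)\le0.4/m$. The count in (ii) then gives $R\le0.8R$, so $R=0$.

(iv) Suppose the $k$th smallest p-value is at most $\tau_k$. Then $\tau_k\ge t_k$, so $\sum_{i\le k}F_i(\tau_k)\ge k^2/(4m)$. For Heyse's procedure this forces $k\le4\alpha m$. For aHSU and aHSD it does so whenever $k\le m/2$, since then $m-k+1\ge k$. For aHSU, the constraint on $\tau_m$ gives $k\le2\sqrt\alpha\,m<m/2$. The step-down procedure aHSD cannot pass rank $\lfloor4\alpha m\rfloor+1$, which is at most $m/2$ for large $m$. So all three procedures make at most $4\alpha m$ rejections, while there are $(1-3\alpha)m+o_P(m)$ false null hypotheses. \qed

\end{document}
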